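# Two-Sided Meta-Regularization: Instance-Optimal Learning Rates on the Spectral-Norm Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an absolute constant, the best adaptive regret bound for matrix variables constrained in spectral norm. On any convex set of $m\times n$ matrices with spectral diameter $D$, our algorithm has regret at most $37D\,\mathbb E\|\sum_t\varepsilon_tG_t\|_*$. Here the $G_t$ are the observed gradients, the $\varepsilon_t$ are random signs, and $\|\cdot\|_*$ is the nuclear norm. On the spectral-norm ball, this is optimal for every gradient sequence among bounds that do not depend on the signs of the gradients. The bound of one-sided Shampoo can be larger by a factor of order $\sqrt{\min(m,n)}$, and the general method based on Burkholder functions loses a logarithmic factor.

The algorithm applies the Meta-Regularization of Xie, Jin, Lin and Zhang to a left and a right learning rate, which are chosen together in one max-min problem. The same construction gives an accelerated rate in the full batch setting. It also proves that the trace class has Garling's one-sided martingale property $\mathrm{UMD}^-$.

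## 1 Introduction

Many parameters trained by gradient descent are matrices, and their size is naturally measured in spectral norm. A learning rate for such a parameter can act on the left, on the right, or on both sides. The right choice depends on gradients that have not yet been seen, so it should be made adaptively.

There is a natural target for this choice. Fix $G_1,\dots,G_T$ and present them with independent random signs. On the unit spectral-norm ball, every algorithm then has expected regret equal to the empirical Rademacher complexity
$$\operatorname{Rad}(G_{1:T})=\mathbb E\Big\|\sum_{t=1}^T\varepsilon_tG_t\Big\|_* .$$
The problem is whether a single algorithm can guarantee regret $O(\operatorname{Rad}(G_{1:T}))$ for all sequences, with a constant independent of the dimensions.

Two approaches come closest. The first uses structured preconditioners. Its best guarantee is that of one-sided Shampoo [1, 20], which has order $\operatorname{tr}(\sum_tG_tG_t^\top)^{1/2}$. Both this quantity and its transposed version can exceed the target by a factor of order $\sqrt{\min(m,n)}$. The second approach [6] aims at the Rademacher complexity directly. It pays the UMD constant of the nuclear norm, which grows like $\log\min(m,n)$.

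In this paper we solve the problem with an explicit algorithm. We start from *Meta-Regularization* [19], in which the learning rate maximizes the proximal model while paying a divergence from its previous value. We let two matrix learning rates play this role together. At each strength of the penalty, the resulting pair competes with every division of the gradients into a left part and a right part. Combining logarithmically many strengths then costs only a constant.

Our contributions are the following.

- We give an algorithm with regret $O(D\operatorname{Rad}(G_{1:T}))$, and a matching lower bound for every sequence (Theorems 7 and 8). The algorithm needs neither the horizon nor a bound on the gradients.
- We obtain the rate $O(\kappa D^2/T^2)$ for convex functions with an unknown quadratic majorant (Theorem 9). For a quadratic function, $\kappa$ is its ordinary smoothness constant in spectral norm.
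- We show that the decomposition in the noncommutative Khintchine inequality can be chosen online, and that the trace class is $\mathrm{UMD}^-$ (Theorems 10 and 11). To our knowledge, neither was known with a dimension-free constant.

## 2 Related Work

AdaGrad [3] and the method of McMahan and Streeter [17] compete with the best fixed preconditioner on Euclidean balls and boxes. Shampoo [10] uses a Kronecker product of a left and a right preconditioner. S. Xie et al. [20] and An et al. [1] obtained a better regret bound by keeping only one side. Jiang et al. [13] match the one-sided bound without quadratic projections, and Kovalev [14] gives accelerated versions of such methods.

The analysis in [20] covers cones of preconditioners that come from a matrix algebra. For these cones, the best preconditioner for the past gradients increases with time. That paper shows that this monotonicity fails for Kronecker products. Our preconditioners are Kronecker sums, which do not form an algebra either. We obtain monotonicity from the proximal update of the learning rates. Kronecker sums were used in a different way by Duvvuri et al. [5].

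Foster, Rakhlin and Sridharan [6] connected regret bounds by empirical Rademacher complexity with martingale decoupling. Their later work [7] gives an explicit algorithm for the nuclear-norm ball, the geometry dual to ours. One-sided randomized martingale inequalities were introduced by Garling [8]. The inequality relevant here holds in UMD spaces and in $L^1$. The trace class is not UMD, and it even fails the analytic UMD property [12].

The max-min formulation and the scale-free divergence we use are taken from G. Xie, Jin, Lin and Zhang [19], who treat scalar and diagonal learning rates. Our stationarity equations are an incremental form of the flip-flop equations for matrix normal models [4]. Related coupled updates appear in KL-Shampoo [15]. Geometric grids of parameters are familiar from MetaGrad [18], and our summation over the grid follows the pattern of real interpolation. The new ingredients are the comparison inequality for the coupled update (Lemma 5) and its conversion into a monotone, constant-competitive preconditioner (Theorem 6).

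## 3 Problem Formulation

We work in $\mathbb R^{m\times n}$ with $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and put $d=m+n$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The expression $\operatorname{tr}M^{1/2}$ means the trace of the square root. For a positive semidefinite operator $H$ on $\mathbb R^{m\times n}$, write
$$\|X\|_H^2=\langle X,HX\rangle,\qquad \kappa(H)=\max_{\|X\|_{\rm op}\le1}\|X\|_H^2 .$$

For symmetric $L\in\mathbb R^{m\times m}$ and $R\in\mathbb R^{n\times n}$, define the Kronecker product and sum by
$$(L\otimes R)X=LXR,\qquad (L\oplus R)X=LX+XR .$$
If $L,R\succeq0$, then $\langle X,LXR\rangle=\|L^{1/2}XR^{1/2}\|_F^2\ge0$. Hence the product is monotone in each positive semidefinite factor. In the same case,
$$\|X\|_{L\oplus R}^2\le(\operatorname{tr}L+\operatorname{tr}R)\,\|X\|_{\rm op}^2. \tag{1}$$

Let $\mathcal X\subset\mathbb R^{m\times n}$ be nonempty, compact and convex, with spectral diameter at most $D>0$. In round $t$ the learner plays $X_t\in\mathcal X$ and observes a subgradient $G_t$ of a convex loss $f_t$ at $X_t$. Its regret is
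$$\operatorname{Reg}(T)=\sup_{U\in\mathcal X}\sum_{t=1}^T\big(f_t(X_t)-f_t(U)\big).$$

**Definition 1 (two-sided gradient norm).**
$$\mathcal N(G_{1:T})=\inf_{G_t=A_t+B_t}\Big\{\operatorname{tr}\Big(\sum_{t=1}^TA_tA_t^\top\Big)^{1/2}+\operatorname{tr}\Big(\sum_{t=1}^TB_t^\top B_t\Big)^{1/2}\Big\}.$$

The decomposition is chosen with knowledge of the whole sequence. Taking all $B_t=0$ gives the bound of one-sided Shampoo. We use the following form of the noncommutative Khintchine inequality.

**Theorem 2 (Lust-Piquard and Pisier [16]; constant from Haagerup and Musat [11]).** For every finite sequence of matrices,
$$\mathcal N(G_{1:T})/\sqrt3\le\operatorname{Rad}(G_{1:T})\le\mathcal N(G_{1:T}).$$

The published statement concerns complex square matrices. Padding with zeros gives our version, because taking real parts and deleting rows or columns do not increase either term in Definition 1.

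**Remark 1.** Let $S_t=(\sum_{s\le t}\|G_s\|_F^2)^{1/2}$. The triangle inequality and $(\operatorname{tr}M)^{1/2}\le\operatorname{tr}M^{1/2}$ give
$$S_T\le\mathcal N(G_{1:T}). \tag{2}$$

**Remark 2.** Every positive definite operator $H$ satisfies $\|Z\|_*\le\kappa(H)^{1/2}\|Z\|_{H^{-1}}$. Theorem 2 and Jensen's inequality therefore give
$$\mathcal N(G_{1:T})^2\le3\,\kappa(H)\sum_{t=1}^T\|G_t\|_{H^{-1}}^2. \tag{3}$$
Thus a regret bound by $\mathcal N$ competes on the spectral-norm ball with every fixed $mn\times mn$ preconditioner.

## 4 Two-Sided Meta-Regularization

Let $\varphi(z)=1/z+\log z-1$. For $k\times k$ positive definite matrices, set
$$D_\varphi(P,P_-)=\operatorname{tr}(P_-^{-1}P)-\log\det(P_-^{-1}P)-k .$$
On diagonal matrices this is $\sum_j\varphi\big((P_-)_{jj}/P_{jj}\big)$, the scale-free type of penalty that [19] uses for strongly convex losses.

Given a gradient $G$, previous learning rates $P_-,Q_-\succ0$ and a scale $\lambda>0$, consider
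$$\max_{P,Q\succ0}\ \min_{V\in\mathbb R^{m\times n}}\ \langle G,V\rangle+\frac12\|V\|^2_{P^{-1}\otimes Q^{-1}}-\frac{\lambda^2}2\Big(D_\varphi(P,P_-)+D_\varphi(Q,Q_-)\Big). \tag{4}$$
The inner minimizer is the step $V=-PGQ$. We use (4) only to choose the learning rates.

### 4.1 Update Rule

The outer problem need not be jointly concave, but it has a closed-form solution (proof in Appendix A).

**Lemma 3.** Problem (4) has a unique maximizer. It satisfies
$$P^{-1}=P_-^{-1}+\lambda^{-2}GQG^\top,\qquad Q^{-1}=Q_-^{-1}+\lambda^{-2}G^\top PG. \tag{5}$$
With $C=\lambda^{-1}P_-^{1/2}GQ_-^{1/2}$ and $\zeta(s)=2/(1+\sqrt{1+4s})$, it is given by
$$P=P_-^{1/2}\zeta(CC^\top)P_-^{1/2},\qquad Q=Q_-^{1/2}\zeta(C^\top C)Q_-^{1/2}. \tag{6}$$

The update resembles the greedy algorithm for vertex cover, which takes both endpoints of an uncovered edge. A large component of $G$ that neither learning rate damps causes both to decrease. Once one side damps it, the other side hardly changes.

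### 4.2 Combining the Scales

Let $\Lambda=\{2^k:k\in\mathbb Z\}$. In round $t$, a scale $\lambda\in\Lambda$ is

- *dormant* if $\lambda>S_t$;
- *active* if $S_t/d<\lambda\le S_t$;
- *retired* if $\lambda\le S_t/d$.

Each scale has a pair $(P_t^\lambda,Q_t^\lambda)$. It starts at $(I,I)$ and is updated by (6) only in rounds where the scale is active. To order these pairs across scales, define
$$\widehat P_t^\lambda=\begin{cases}I,&\lambda\text{ dormant},\\[2pt] \Big(I+\sum_{\mu\ge\lambda,\ \mu\text{ active}}\big((P_t^\mu)^{-1}-I\big)\Big)^{-1},&\lambda\text{ active},\\[2pt] 0,&\lambda\text{ retired},\end{cases} \tag{7}$$
and define $\widehat Q_t^\lambda$ in the same way. The preconditioner is
$$H_t=L_t\oplus R_t,\qquad L_t=\sum_{\lambda\in\Lambda}\lambda(I-\widehat P_t^\lambda),\qquad R_t=\sum_{\lambda\in\Lambda}\lambda(I-\widehat Q_t^\lambda). \tag{8}$$

Dormant scales contribute nothing, and retired scales contribute a geometric series times $I$. Hence $L_t,R_t\succ0$ whenever $S_t>0$. If $S_t=0$, then $G_t=0$ and $H_t=0$, and we read $H_t^{-1}G_t$ as zero. We also set $S_0=0$ and $H_0=0$.

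## 5 Algorithm Design and Analysis

### 5.1 Algorithms

**Algorithm 1: Two-sided preconditioner**

Start with $P_0^\lambda=I_m$ and $Q_0^\lambda=I_n$ for all $\lambda$. On receiving $G_t$:

1. Compute $S_t$ and the set of active scales.
2. For each active $\lambda$, apply (6) to $(G_t,P_{t-1}^\lambda,Q_{t-1}^\lambda)$. Leave the other pairs unchanged.
3. Return $H_t$ from (7) and (8).

**Algorithm 2: GD with two-sided Meta-Regularization**

Choose $X_1\in\mathcal X$ and set $\eta=5D/2$. For $t=1,2,\dots$:

1. Play $X_t$ and observe $G_t$.
2. Pass $G_t$ to Algorithm 1 to obtain $H_t$.
3. If $H_t=0$, keep $X_{t+1}=X_t$. Otherwise set
$$X_{t+1}=\arg\min_{X\in\mathcal X}\ \langle G_t,X\rangle+\frac1{2\eta}\|X-X_t\|_{H_t}^2 .$$

At most $\lceil\log_2d\rceil$ scales are active, and only these are stored. Counting an eigendecomposition as cubic, Algorithm 1 takes $O((m^3+n^3)\log d)$ operations per round and $O((m^2+n^2)\log d)$ memory. As in projected Shampoo, Algorithm 2 also minimizes a convex quadratic over $\mathcal X$.

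### 5.2 Theoretical Analysis

#### 5.2.1 Monotonicity

The learning rates are ordered in both time and scale (proof in Appendix B).

**Lemma 4.** For all $t\ge1$ and $\lambda\in\Lambda$,
$$0\prec P_t^\lambda\preceq P_{t-1}^\lambda\preceq I,\qquad 0\preceq\widehat P_t^\lambda\preceq\widehat P_t^{2\lambda}\preceq I,\qquad \widehat P_t^\lambda\preceq\widehat P_{t-1}^\lambda .$$
If $\lambda$ is active, then also $\widehat P_t^\lambda\preceq P_t^\lambda$. The same holds for $Q$. In particular, $L_t\succeq L_{t-1}$ and $R_t\succeq R_{t-1}$.

#### 5.2.2 Online Learning Setting

Fix $T$ and define the cost of scale $\lambda$ by
$$\tau_\lambda=\lambda^{-2}\sum_{t\le T:\ \lambda\text{ active at }t}\|G_t\|^2_{P_t^\lambda\otimes Q_t^\lambda}.$$
The main step compares this cost with an arbitrary decomposition chosen in hindsight.

**Lemma 5.** Let $G_t=A_t+B_t$ for $t\le T$, and put $M=\sum_tA_tA_t^\top$ and $N=\sum_tB_t^\top B_t$. Let $\sigma_1,\dots,\sigma_d$ list the eigenvalues of $M^{1/2}$ and $N^{1/2}$. Then, for every $\lambda\in\Lambda$,
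$$\tau_\lambda\le\sum_{i=1}^d\left[\log\Big(1+\frac{\sigma_i^2}{\lambda^2}\Big)+\frac{2\sigma_i^2}{\lambda^2+\sigma_i^2}\right].$$

Each summand grows only logarithmically for $\lambda\ll\sigma_i$ and decays quadratically for $\lambda\gg\sigma_i$. So $\sigma_i$ contributes $O(\sigma_i)$ to $\sum_\lambda\lambda\tau_\lambda$, however many scales are used.

**Theorem 6.** For every input sequence, Algorithm 1 satisfies
$$\operatorname{tr}L_T+\operatorname{tr}R_T\le53\,\mathcal N(G_{1:T}),\qquad \sum_{t=1}^T\|G_t\|_{H_t^{-1}}^2\le8.3\,\mathcal N(G_{1:T}).$$

These are the two quantities in the standard analysis of preconditioned gradient descent, and they give our main result.

**Theorem 7.** For every $T$ and all convex losses, Algorithm 2 satisfies
$$\operatorname{Reg}(T)\le21D\,\mathcal N(G_{1:T})\le37D\operatorname{Rad}(G_{1:T}).$$

**Theorem 8.** Let $\mathcal X$ be the spectral-norm ball of radius $D/2$. For every algorithm and every $G_{1:T}$, there are signs $\varepsilon_t$ such that the losses $f_t(X)=\varepsilon_t\langle G_t,X\rangle$ force expected regret at least
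$$\frac D2\operatorname{Rad}(G_{1:T})\ge\frac{D}{2\sqrt3}\,\mathcal N(G_{1:T}).$$

Theorem 8 is the usual random-sign argument. The regret bounds of AdaGrad and Shampoo are unchanged when a gradient is replaced by its negative. On the ball, Theorem 7 is within a factor $42\sqrt3<73$ of every valid bound with this invariance, on every sequence. Lemma 5 and Theorems 6–8 are proved in Appendix C.

#### 5.2.3 Full Batch Setting

Let $F$ be convex and differentiable on $\mathbb R^{m\times n}$. Suppose that some unknown positive definite operator $\mathcal H$ satisfies
$$F(Y)\le F(X)+\langle\nabla F(X),Y-X\rangle+\tfrac12\|Y-X\|_{\mathcal H}^2\quad\text{for all }X,Y. \tag{9}$$
No Kronecker structure is assumed for $\mathcal H$. We insert Algorithm 1 into the optimistic online-to-batch scheme of Cutkosky [2] and Joulani et al. [9].

**Algorithm 3: Accelerated GD with two-sided Meta-Regularization**

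Choose $\bar X_0=Y_0\in\mathcal X$. Set $\eta=4D$ and $a_t=t(t+1)/2$. For $t=1,2,\dots$:

1. Choose $X_t\in\arg\min_{X\in\mathcal X}\ t\langle\nabla F(\bar X_{t-1}),X\rangle+\frac1{2\eta}\|X-Y_{t-1}\|^2_{H_{t-1}}$.
2. Set $\bar X_t=(a_{t-1}\bar X_{t-1}+tX_t)/a_t$.
3. Choose $Y_t\in\arg\min_{X\in\mathcal X}\ t\langle\nabla F(\bar X_t),X\rangle+\frac1{2\eta}\|X-Y_{t-1}\|^2_{H_{t-1}}$.
4. Pass $E_t=t(\nabla F(\bar X_t)-\nabla F(\bar X_{t-1}))$ to Algorithm 1 to obtain $H_t$.

**Theorem 9.** Under (9), Algorithm 3 satisfies
$$F(\bar X_T)-\min_{\mathcal X}F\le\frac{11000\,\kappa(\mathcal H)D^2}{T^2}.$$

The proof is in Appendix D. We have not optimized the constants.

### 5.3 Martingales in the Trace Class

Algorithm 1 also produces a nearly optimal decomposition for Definition 1 without seeing the future.

**Theorem 10.** Put $V_t=H_t^{-1}G_t$, $A_t=L_tV_t$ and $B_t=V_tR_t$. Then $G_t=A_t+B_t$, both parts depend only on $G_{1:t}$, and for every $T$,
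$$\operatorname{tr}\Big(\sum_{t\le T}A_tA_t^\top\Big)^{1/2}+\operatorname{tr}\Big(\sum_{t\le T}B_t^\top B_t\Big)^{1/2}\le21\,\mathcal N(G_{1:T}).$$

Because our constants do not depend on the dimensions, Theorem 7 has an infinite-dimensional consequence.

**Theorem 11.** Let $G_1,\dots,G_T$ be integrable martingale differences with values in the real or complex trace class on $\ell^2$. Let $\varepsilon_t$ be independent random signs, independent of the martingale. Then
$$\mathbb E\Big\|\sum_{t=1}^TG_t\Big\|_*\le73\,\mathbb E\Big\|\sum_{t=1}^T\varepsilon_tG_t\Big\|_* .$$
Moreover, for $1\le p<\infty$ there is a constant $C_p$, depending only on $p$, such that for $p$-integrable differences
$$\mathbb E\max_{t\le T}\Big\|\sum_{s\le t}G_s\Big\|_*^p\le C_p^p\,\mathbb E\Big\|\sum_{t=1}^T\varepsilon_tG_t\Big\|_*^p .$$

Thus the trace class is $\mathrm{UMD}^-$. Both theorems are proved in Appendix E.

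## 6 Examples

We compare the guarantees on two explicit instances with $m=n$. These are comparisons of bounds; we report no numerical experiments.

### 6.1 Full Batch Setting

Let $F(X)=\frac12\|X^\top e_1\|_2^2+\frac12\|Xe_1\|_2^2$, plus any linear term. Its Hessian is $\mathcal H=e_1e_1^\top\oplus e_1e_1^\top$, and $\kappa(\mathcal H)=2$. Applying Theorem 9 to $\mathcal H+\delta I$ and letting $\delta\to0$ gives error $O(D^2/T^2)$.

One-sided analyses pay $\operatorname{tr}L$ for a majorant $L\otimes I\succeq\mathcal H$. Testing on $X=ue_1^\top$ shows that $L\succeq I$, so their smoothness constant is at least $n$. The same holds on the right.

### 6.2 Online Learning Setting

Take $G_j=e_1e_j^\top$ and $G_{n+j}=e_je_1^\top$ for $j=1,\dots,n$. Assigning the first half to $A$ and the second half to $B$ gives $\mathcal N\le2\sqrt n$. On the other hand,
$$\sum_tG_tG_t^\top=\sum_tG_t^\top G_t=I+ne_1e_1^\top,$$
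so both one-sided quantities are at least $n$.

This gap has the largest possible order. The smaller one-sided quantity is always at most $\sqrt{\min(m,n)}\,S_T$, and $S_T\le\mathcal N$ by (2).

## Appendix A. Solution Existence

**Proof of Lemma 3.** After the inner minimization, (4) amounts to minimizing
$$\lambda^{-2}\operatorname{tr}(PGQG^\top)+D_\varphi(P,P_-)+D_\varphi(Q,Q_-).$$
The first term is nonnegative. Each divergence is nonnegative and has compact sublevel sets inside the positive definite cone. So a minimizer exists, and setting the derivatives to zero gives (5).

It remains to show that every positive definite solution of (5) equals (6). Put $Z=P_-^{-1/2}PP_-^{-1/2}$ and $Z'=Q_-^{-1/2}QQ_-^{-1/2}$. Then (5) becomes
$$Z^{-1}=I+CZ'C^\top,\qquad Z'^{-1}=I+C^\top ZC. \tag{10}$$
In particular, $Z\preceq I$ and $Z'\preceq I$.

Let $Y=ZCZ'$. Multiply the first equation by $Z$ on the left and the second by $Z'$ on the right, and transpose both. This gives $Z=I-CY^\top$ and $Z'=I-Y^\top C$, so $ZC=CZ'$. Substituting in (10) yields
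$$CC^\top=Z^{-2}-Z^{-1},\qquad C^\top C=Z'^{-2}-Z'^{-1}.$$
The map $z\mapsto z^{-2}-z^{-1}$ is a bijection from $(0,1]$ to $[0,\infty)$ with inverse $\zeta$. This proves (6) and uniqueness. ∎

## Appendix B. Monotonicity

**Proof of Lemma 4.** By (5), $(P_t^\lambda)^{-1}$ starts at $I$ and is nondecreasing in $t$. Thus all summands in (7) are positive semidefinite. Increasing $\lambda$ removes summands, which gives the order across active scales. The values $0$ and $I$ at the two ends preserve this order. Keeping only the summand $\mu=\lambda$ gives $\widehat P_t^\lambda\preceq P_t^\lambda$.

Since $S_t$ is nondecreasing, a scale can only move forward through the states dormant, active and retired. The inequality $\widehat P_t^\lambda\preceq\widehat P_{t-1}^\lambda$ is immediate if $\lambda$ is dormant at $t-1$ or retired at $t$. Otherwise $\lambda$ is active at both times. Then every $\mu\ge\lambda$ that was active at $t-1$ is still active at $t$, so the sum in (7) can only increase.

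The argument for $Q$ is identical. The claims about $L_t$ and $R_t$ follow from (8). ∎

## Appendix C. Regrets in the Online Learning Setting

**Proof of Lemma 5.** Fix $\lambda$ and drop the superscript. Divide $G_t,A_t,B_t$ by $\lambda$ and keep the same set of active rounds, so that (5) holds with $\lambda=1$. For $K\succ0$, define
$$\Phi_M(K)=\log\det(K+M)-\log\det K\ge0.$$

We use the known convexity of this function in positive directions, and include its proof. For $\Delta\succeq0$, put $K_s=K+s\Delta$ and $g(s)=\Phi_M(K_s)$. Then
$$g''(s)=\|\Delta^{1/2}K_s^{-1}\Delta^{1/2}\|_F^2-\|\Delta^{1/2}(K_s+M)^{-1}\Delta^{1/2}\|_F^2\ge0,$$
because the Frobenius norm is monotone on positive semidefinite matrices. Hence $g(0)-g(1)\ge-g'(1)$, that is,
$$\Phi_M(K)-\Phi_M(K+\Delta)\ge\operatorname{tr}\Big[\big((K+\Delta)^{-1}-(K+\Delta+M)^{-1}\big)\Delta\Big]. \tag{11}$$

Consider an active round $t$. Let $b_t(P,Q)=\operatorname{tr}(PG_tQG_t^\top)$. This form is bilinear, and it is nonnegative on positive semidefinite arguments. Put
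$$\bar P_t=(P_t^{-1}+M)^{-1},\qquad\bar Q_t=(Q_t^{-1}+N)^{-1}.$$
Applying (11) and its analogue for $N$ to the two updates in (5) gives
$$\begin{aligned}\Phi_M(P_{t-1}^{-1})-\Phi_M(P_t^{-1})&\ge b_t(P_t-\bar P_t,Q_t),\\ \Phi_N(Q_{t-1}^{-1})-\Phi_N(Q_t^{-1})&\ge b_t(P_t,Q_t-\bar Q_t).\end{aligned} \tag{12}$$
Since $\bar P_t\preceq P_t$ and $\bar Q_t\preceq Q_t$,
$$\begin{aligned}b_t(P_t,Q_t)&=b_t(P_t-\bar P_t,Q_t)+b_t(\bar P_t,Q_t-\bar Q_t)+b_t(\bar P_t,\bar Q_t)\\&\le b_t(P_t-\bar P_t,Q_t)+b_t(P_t,Q_t-\bar Q_t)+b_t(\bar P_t,\bar Q_t).\end{aligned} \tag{13}$$
By Lemma 4, $\bar P_t\preceq(I+M)^{-1}$ and $\bar Q_t\preceq(I+N)^{-1}$. Therefore
$$\begin{aligned}b_t(\bar P_t,\bar Q_t)&\le\|(I+M)^{-1/2}(A_t+B_t)(I+N)^{-1/2}\|_F^2\\&\le2\operatorname{tr}\big((I+M)^{-1}A_tA_t^\top\big)+2\operatorname{tr}\big((I+N)^{-1}B_t^\top B_t\big).\end{aligned} \tag{14}$$

Sum (13) over the active rounds, using (12) and (14). The potentials telescope from $P_0=I$ and $Q_0=I$, and their final values are nonnegative. We obtain
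$$\tau_\lambda\le\log\det(I+M)+\log\det(I+N)+2\operatorname{tr}\big((I+M)^{-1}M\big)+2\operatorname{tr}\big((I+N)^{-1}N\big).$$
Undoing the scaling replaces $M,N$ by $M/\lambda^2,N/\lambda^2$, which is the claim. ∎

The next two lemmas control the preconditioner in terms of $\Theta=\sum_{\lambda\in\Lambda}\lambda\tau_\lambda$.

**Lemma 12.** $\operatorname{tr}L_T+\operatorname{tr}R_T\le4\Theta+2S_T$.

**Proof.** Suppose $\mu$ is active in round $t$. By (5) and Lemma 4, with superscripts omitted,
$$\begin{aligned}\mu^{-2}\operatorname{tr}(P_tG_tQ_tG_t^\top)&=\operatorname{tr}\big(P_t(P_t^{-1}-P_{t-1}^{-1})\big)\\&=\operatorname{tr}\big(P_{t-1}^{-1}(P_{t-1}-P_t)\big)\ge\operatorname{tr}(P_{t-1}-P_t).\end{aligned}$$
Summing gives $\operatorname{tr}(I-P_T^\mu)\le\tau_\mu$.

Now let $\lambda$ be active at time $T$. Write $K_\mu=(P_T^\mu)^{-1}-I$ and $K=\sum_\mu K_\mu$, where $\mu$ ranges over the active scales with $\mu\ge\lambda$. Since $K\succeq K_\mu\succeq0$,
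$$\operatorname{tr}(I-\widehat P_T^\lambda)=\sum_\mu\operatorname{tr}\big((I+K)^{-1}K_\mu\big)\le\sum_\mu\operatorname{tr}\big((I+K_\mu)^{-1}K_\mu\big)=\sum_\mu\operatorname{tr}(I-P_T^\mu)\le\sum_{\mu\ge\lambda}\tau_\mu .$$
The same bound holds for $Q$.

For every $x>0$, the elements of $\Lambda$ that are at most $x$ have sum at most $2x$. So the active scales contribute at most $2\sum_\mu\tau_\mu\sum_{\lambda\le\mu}\lambda=4\Theta$ to the two traces. The retired scales contribute at most $d\cdot2S_T/d=2S_T$. ∎

**Lemma 13.** $\sum_{t\le T}\|G_t\|^2_{H_t^{-1}}\le\Theta/2+2S_T$.

**Proof.** Fix $t$ with $S_t>0$. Put $W_\lambda=\widehat P_t^\lambda\otimes\widehat Q_t^\lambda$ and $J_\lambda=W_\lambda-W_{\lambda/2}$. Lemma 4 gives $J_\lambda\succeq0$. Only finitely many $J_\lambda$ are nonzero, and their sum is the identity.

For $0\preceq P\preceq I$ and $0\preceq Q\preceq I$,
$$(I-P)\oplus(I-Q)-(I-P\otimes Q)=(I-P)\otimes(I-Q)\succeq0.$$
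Consequently,
$$H_t\succeq\sum_\lambda\lambda(I-W_\lambda)=\sum_\mu J_\mu\sum_{\lambda<\mu}\lambda=\sum_\mu\mu J_\mu .$$
For any matrix $V$ we then have
$$2\langle G_t,V\rangle=\sum_\mu2\langle G_t,J_\mu V\rangle\le\sum_\mu\big(\mu^{-1}\|G_t\|_{J_\mu}^2+\mu\|V\|_{J_\mu}^2\big)\le\sum_\mu\mu^{-1}\|G_t\|_{J_\mu}^2+\|V\|_{H_t}^2 .$$
Take $V=H_t^{-1}G_t$. Since $W_\lambda=\sum_{\mu\le\lambda}J_\mu$ and $\sum_{\lambda\ge\mu}\lambda^{-1}=2/\mu$, this gives
$$\|G_t\|_{H_t^{-1}}^2\le\sum_\mu\mu^{-1}\|G_t\|^2_{J_\mu}=\frac12\sum_\lambda\lambda^{-1}\|G_t\|_{W_\lambda}^2. \tag{15}$$

Retired scales contribute zero to the right side. Active scales satisfy $W_\lambda\preceq P_t^\lambda\otimes Q_t^\lambda$, so their contribution over all rounds is at most $\Theta/2$. In round $t$, dormant scales contribute
$$\frac12\|G_t\|_F^2\sum_{\lambda>S_t}\lambda^{-1}\le\frac{S_t^2-S_{t-1}^2}{S_t}\le2(S_t-S_{t-1}).$$
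Summing over $t$ completes the proof. ∎

**Proof of Theorem 6.** For $\sigma\ge0$, the function
$$h_\sigma(\lambda)=\log(1+\sigma^2/\lambda^2)+\frac{2\sigma^2}{\lambda^2+\sigma^2}$$
is nonincreasing in $\lambda$. Each of its two terms has integral $\pi\sigma$ over $(0,\infty)$. Since $\lambda h_\sigma(\lambda)\le2\int_{\lambda/2}^\lambda h_\sigma$, we get $\sum_{\lambda\in\Lambda}\lambda h_\sigma(\lambda)\le4\pi\sigma$.

Lemma 5 now gives $\Theta\le4\pi(\operatorname{tr}M^{1/2}+\operatorname{tr}N^{1/2})$ for every decomposition. Hence $\Theta\le4\pi\mathcal N(G_{1:T})$. Lemmas 12 and 13, together with (2), give the constants $16\pi+2<53$ and $2\pi+2<8.3$. ∎

We next use the standard three-point inequality. If $H\succeq0$ and $X^+$ minimizes $\langle G,X\rangle+\frac1{2\eta}\|X-Y\|_H^2$ over $\mathcal X$, then first-order optimality gives, for all $U\in\mathcal X$,
$$2\eta\langle G,X^+-U\rangle\le\|U-Y\|_H^2-\|U-X^+\|_H^2-\|X^+-Y\|_H^2. \tag{16}$$

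**Proof of Theorem 7.** Combining (16) with Young's inequality for $\langle G_t,X_t-X_{t+1}\rangle$ gives
$$\langle G_t,X_t-U\rangle\le\frac{\|U-X_t\|_{H_t}^2-\|U-X_{t+1}\|_{H_t}^2}{2\eta}+\frac\eta2\|G_t\|^2_{H_t^{-1}} .$$
By Lemma 4, $H_t-H_{t-1}$ is a Kronecker sum of positive semidefinite matrices, so (1) applies to it. Summing and using Theorem 6,
$$\begin{aligned}\sum_t\langle G_t,X_t-U\rangle&\le\frac1{2\eta}\sum_t\|U-X_t\|^2_{H_t-H_{t-1}}+\frac\eta2\sum_t\|G_t\|^2_{H_t^{-1}}\\&\le\frac{D^2}{2\eta}(\operatorname{tr}L_T+\operatorname{tr}R_T)+\frac\eta2\sum_t\|G_t\|^2_{H_t^{-1}}\\&\le\Big(\frac{53}5+\frac54\cdot8.3\Big)D\,\mathcal N(G_{1:T})\le21D\,\mathcal N(G_{1:T}).\end{aligned}$$
Convexity of the losses gives the first inequality of the theorem. The second follows from Theorem 2 and $21\sqrt3<37$. ∎

**Proof of Theorem 8.** Draw the signs independently and uniformly. The point $X_t$ is independent of $\varepsilon_t$, so the learner's expected loss is zero. The best fixed point has loss $-\frac D2\|\sum_t\varepsilon_tG_t\|_*$. The expected regret is therefore $\frac D2\operatorname{Rad}(G_{1:T})$, and some choice of signs attains at least this value. Theorem 2 gives the second bound. ∎

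## Appendix D. Run-time in the Full Batch Setting

**Proof of Theorem 9.** Write $\nabla_t=\nabla F(\bar X_t)$ and $\kappa=\kappa(\mathcal H)$, and fix $U\in\mathcal X$. We have
$$t\langle\nabla_t,X_t-U\rangle=\langle E_t,X_t-Y_t\rangle+t\langle\nabla_{t-1},X_t-Y_t\rangle+t\langle\nabla_t,Y_t-U\rangle .$$
Apply Young's inequality with $H_t$ to the first term, and (16) with $H_{t-1}$ to the other two. After dropping a nonpositive term, the right side is at most
$$\frac\eta2\|E_t\|^2_{H_t^{-1}}+\frac1{2\eta}\Big(\|X_t-Y_t\|^2_{H_t-H_{t-1}}+\|U-Y_{t-1}\|^2_{H_{t-1}}-\|U-Y_t\|^2_{H_{t-1}}\Big).$$
Let $z=\sum_{t\le T}\|E_t\|^2_{\mathcal H^{-1}}$. Summing as in the proof of Theorem 7, and then using (3), gives
$$\sum_tt\langle\nabla_t,X_t-U\rangle\le\Big(\frac{53D^2}\eta+\frac{8.3\,\eta}2\Big)\mathcal N(E_{1:T})\le30D\sqrt{3\kappa z}. \tag{17}$$

Convexity and (9) imply the standard inequalities
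$$F(Y)\ge F(X)+\langle\nabla F(X),Y-X\rangle+\tfrac12\|\nabla F(Y)-\nabla F(X)\|^2_{\mathcal H^{-1}},$$
$$\|\nabla F(Y)-\nabla F(X)\|_{\mathcal H^{-1}}\le\|Y-X\|_{\mathcal H}.$$
Use the first with $X=\bar X_t$ and $Y=\bar X_{t-1}$, and use convexity between $\bar X_t$ and $U$. Since $a_{t-1}(\bar X_t-\bar X_{t-1})=t(X_t-\bar X_t)$, we obtain
$$a_tF(\bar X_t)-a_{t-1}F(\bar X_{t-1})-tF(U)\le t\langle\nabla_t,X_t-U\rangle-\frac{a_{t-1}}{2t^2}\|E_t\|^2_{\mathcal H^{-1}} .$$

For $t\ge2$ we have $a_{t-1}/(2t^2)\ge1/8$. For $t=1$, the second standard inequality gives $\|E_1\|^2_{\mathcal H^{-1}}\le\kappa D^2$. Summing and applying (17),
$$a_T\big(F(\bar X_T)-F(U)\big)\le30D\sqrt{3\kappa z}-\frac z8+\frac{\kappa D^2}8\le5401\,\kappa D^2 .$$
The last step uses $b\sqrt z-z/8\le2b^2$. Finally, $a_T\ge T^2/2$. ∎

## Appendix E. Martingales in the Trace Class

Hölder's inequality for Schatten norms gives, for any $L\succ0$ and any matrix $A$ of compatible size,
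$$\|A\|_*^2\le\operatorname{tr}L\cdot\operatorname{tr}(A^\top L^{-1}A). \tag{18}$$

**Proof of Theorem 10.** The identity $A_t+B_t=H_tV_t=G_t$ and the dependence on $G_{1:t}$ are immediate. Rounds with $S_t=0$ contribute nothing and can be omitted.

Apply (18) to the block row $[A_1,\dots,A_T]$ with $L=L_T$. Since $L_T^{-1}\preceq L_t^{-1}$,
$$\operatorname{tr}\Big(\sum_tA_tA_t^\top\Big)^{1/2}\le\Big(\operatorname{tr}L_T\cdot\sum_t\operatorname{tr}(V_t^\top L_tV_t)\Big)^{1/2}.$$
The analogous bound holds for the $B_t$ with $R_T$. By Cauchy–Schwarz and Theorem 6, the sum of the two bounds is at most
$$\Big((\operatorname{tr}L_T+\operatorname{tr}R_T)\sum_t\|G_t\|_{H_t^{-1}}^2\Big)^{1/2}\le\sqrt{53\cdot8.3}\ \mathcal N(G_{1:T})\le21\,\mathcal N(G_{1:T}).\qquad∎$$

**Proof of Theorem 11.** First suppose that the $G_t$ are real matrices of finite size. Run Algorithm 2 on the unit spectral-norm ball, with $X_1=0$, $D=2$ and losses $\langle G_t,\cdot\rangle$. Each $X_t$ is a bounded Borel function of $G_{1:t-1}$. Hence $Z_t=-\sum_{s\le t}\langle G_s,X_s\rangle$ is a real martingale with mean zero.

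Restricting a decomposition shows that $\mathcal N(G_{1:t})\le\mathcal N(G_{1:T})$. Theorem 7 therefore gives, on every sample path and for every $t\le T$,
$$\Big\|\sum_{s\le t}G_s\Big\|_*\le Z_t+42\,\mathcal N(G_{1:T}). \tag{19}$$
Take expectations at $t=T$ and apply Theorem 2 conditionally on $G_{1:T}$. This proves the first claim, since $42\sqrt3<73$.

For the second claim, take any decomposition $G_t=A_t+B_t$, with $M$ and $N$ as in Lemma 5. Apply (18) to each $A_t$ with $L=M^{1/2}+\delta I$, sum over $t$, and let $\delta\to0$. This gives $\sum_t\|A_t\|_*^2\le(\operatorname{tr}M^{1/2})^2$. The same argument applies to the $B_t^\top$ with $N$. By the triangle inequality,
$$\Big(\sum_t(Z_t-Z_{t-1})^2\Big)^{1/2}\le\Big(\sum_t\|G_t\|_*^2\Big)^{1/2}\le\mathcal N(G_{1:T}).$$
The scalar Burkholder–Davis–Gundy inequality states that, for $1\le p<\infty$ and a constant $c_p$ depending only on $p$,
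$$\Big\|\max_t|Z_t|\Big\|_{L^p}\le c_p\Big\|\Big(\sum_t(Z_t-Z_{t-1})^2\Big)^{1/2}\Big\|_{L^p}.$$
Together with (19), Theorem 2 and Jensen's inequality, this proves the claim with $C_p=\sqrt3\,(42+c_p)$.

For complex matrices, apply the real result after the real-linear map
$$A+iB\mapsto\begin{pmatrix}A&-B\\B&A\end{pmatrix},$$
which doubles every nuclear norm. For the trace class on $\ell^2$, compress each $G_t$ to its first $k$ rows and columns. These compressions are linear contractions, so they preserve the martingale property, and they converge to $G_t$ in nuclear norm as $k\to\infty$. Dominated convergence completes the proof. ∎
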